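\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\gsub}{g_{\mathrm{sub}}}

\begin{document}

\title{\bf The worst-case Chernoff--Cram\'er bound for nonlinear functions with unequal ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loper and Regier computed the worst-case Chernoff--Cram\'er bound for a sum of independent variables with unequal ranges when only the mean of the sum is known. We show that the statistic need not be a sum. For self-bounding functions with unequal bounded differences, the worst-case bound solves the same two-dimensional convex problem, restricted to half of its domain. It equals the bound for sums whenever the mean plus the threshold is at most the total of the ranges, and it implies the upper tail bounds of McDiarmid, of Rio, and of Boucheron, Lugosi and Massart. Two variants of the problem give the optimal exponents for $a$-self-bounding functions and for monotone subadditive functions.
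\end{abstract}

\section{Introduction}

The bounded differences inequality \citep{mcdiarmid} carries the inequality of \citet{hoeffding} from sums to general functions. Let $Z=f(X_1,\ldots,X_n)$ be a function of independent random variables, with mean $\mu$. If changing $X_i$ changes $Z$ by at most $b_i$, then for $s\geq\mu$,
\begin{equation}\label{eq:mcd}
\Prob(Z\geq s)\leq\exp\left(-2(s-\mu)^2\Big/\sum_i b_i^2\right).
\end{equation}
This bound, like its refinement by \citet{rio13}, uses all of the ranges $b_i$ but gains nothing when $\mu$ is small. A second bound uses the size of $\mu$ but only the largest range, $\bmax$. If $f$ is also self-bounding, then \citet{blm00} show that
\begin{equation}\label{eq:blm}
\Prob(Z\geq s)\leq\exp\left(-\frac{s\log(s/\mu)-s+\mu}{\bmax}\right).
\end{equation}
For sums of variables $X_i\in[0,b_i]$, \citet{lr} found the best Chernoff--Cram\'er bound that uses $\mu$ together with all of the ranges. Their bound does not refer to the means of the summands. It can therefore be written down for a function that has no summands, and one can ask whether it is still true.

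In this article, we answer that question. The bound of \citet{lr} minimizes a convex function of two variables, $t$ and $\lambda$. We show that their ratio has a probabilistic meaning: a pair $(t,\lambda)$ gives a valid bound for any function that keeps, on average, a fraction $t/\lambda$ of its value when each coordinate is kept with probability $t/\lambda$. For self-bounding functions, this identifies the worst-case bound exactly and determines when it equals the bound for sums. We also obtain the optimal exponents for two larger classes. Examples show that the gain over both \eqref{eq:mcd} and \eqref{eq:blm} can be arbitrarily large.

\section{Notation and preliminaries}

Fix ranges $\bb=(b_1,\ldots,b_n)$ with $b_i>0$, and let $B=\sum_i b_i$. The variables $X_i$ are independent and take values in arbitrary measurable spaces. All functions are measurable.

Let $a\geq1$. A function $f\geq0$ is \emph{$a$-self-bounding} with ranges $\bb$ if there are functions $f^{(i)}$, not depending on the $i$th coordinate, such that
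\[
0\leq f-f^{(i)}\leq b_i\qquad\text{and}\qquad\sum_i\left(f-f^{(i)}\right)\leq af.
\]
For $a=1$, we say \emph{self-bounding}. No monotonicity is assumed. Nonnegative submodular functions are $2$-self-bounding \citep{vondrak}.

A \emph{monotone family} with ranges $\bb$ consists of functions $f_A\geq0$, for $A\subseteq\{1,\ldots,n\}$, such that $f_A$ depends only on the coordinates in $A$ and $0\leq f_{A\cup\{i\}}-f_A\leq b_i$. We call $f=f_{\{1,\ldots,n\}}$
\begin{itemize}
\item \emph{monotone self-bounding} if $\sum_{i\in A}(f_A-f_{A\setminus\{i\}})\leq f_A$ for all $A$, and
\item \emph{subadditive} if $f_{A\cup A'}\leq f_A+f_{A'}$ for all disjoint $A$ and $A'$.
\end{itemize}
A countable supremum $\sup_j\sum_i h_{ji}(x_i)$ with $0\leq h_{ji}\leq b_i$ has both properties. The maximum weight of a matching with random edge weights is an example. The least cost of covering a random set of items is subadditive. In each of these classes, changing the $i$th coordinate changes $f$ by at most $b_i$.

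For real $t$ and $\lambda$, let $\xi(b,t)=(e^{bt}-1)/b$ and
\[
\psi_b(t,\lambda)=\max_{0\leq\tau\leq b}\left\{\log(1+\xi(b,t)\tau)-\lambda\tau\right\}.
\]
For $t,\lambda>0$, the maximizer is $1/\lambda-1/\xi(b,t)$, clipped to $[0,b]$. The function $\psi_b$ is convex, nonnegative and nonincreasing in $\lambda$. It vanishes when $\lambda\geq\xi(b,t)$, and $\xi(b,t)$ is nondecreasing in $b$. By convexity of the exponential, any random variable $U\in[0,b]$ satisfies
\begin{equation}\label{eq:one}
\log\E e^{tU}-\lambda\E U\leq\psi_b(t,\lambda).
\end{equation}

For $\tau\in\prod_i[0,b_i]$, let $|\tau|=\sum_i\tau_i$. Let $S_\tau$ be a sum of independent variables with values in $\{0,b_i\}$ and means $\tau_i$, and let
\[
\Lambda_\tau(t)=\log\E e^{tS_\tau}=\sum_i\log(1+\xi(b_i,t)\tau_i).
\]
\citet[Theorems 3.1 and 3.2]{lr} show that, for $0<\mu<s<B$, the worst-case Chernoff--Cram\'er exponent for sums is
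\[
\varphi^*_{\bb,\mu}(s)=\max_{|\tau|=\mu}\,\inf_{t\geq0}\{\Lambda_\tau(t)-ts\}=\inf_{t,\lambda\geq0}g(t,\lambda),
\]
where
\[
g(t,\lambda)=\lambda\mu+\sum_i\psi_{b_i}(t,\lambda)-ts.
\]
We take the max--inf expression as the definition of $\varphi^*$ for all $\mu\in[0,B]$ and all $s$.

The earlier bounds for nonlinear functions lie on two curves in the $(t,\lambda)$ plane. On the diagonal, $\psi_b(t,t)=\ell(bt)$, where $\ell(0)=0$ and
\[
\ell(y)=\log\frac{e^y-1}{y}-1+\frac{y}{e^y-1}\leq\min\{y^2/8,\,y\}\qquad(y>0).
\]
\citet{rio13} shows that $\log\Prob(Z\geq s)\leq g(t,t)$ under bounded differences alone. On the curve $\lambda=\xi(\bmax,t)$, every $\psi_{b_i}$ vanishes, and minimizing $g$ gives \eqref{eq:blm}. Our contribution is to treat the whole region $\lambda\geq t$ and to show that the resulting bounds are optimal.

Several related results do not use the individual ranges. \citet{rio01} gives binomial-type bounds for suprema of empirical measures over classes of sets. For $a$-self-bounding functions, \citet{mr}, \citet{blm09} and \citet{ce} give Bernstein-type bounds in terms of $\bmax$. For subadditive functions, the standard bound is derived by \citet{schechtman} from the control by several points of \citet{talagrand}, and it also uses only $\bmax$.

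Our upper tail proofs use the coupling method of \citet{marton}. \citet{dembo} applied that method to control by several points, and \citet{samson} to suprema. We combine it with a sampling property of the kind used by \citet{feige} for subadditive functions and by \citet{fkv} for self-bounding functions.

\section{Optimizing the worst-case bound over nonlinear functions}

We first find the largest moment generating function of a self-bounding function. We then compare the resulting tail bound with the bound for sums, and finally turn to the two larger classes.

\begin{theorem}\label{thm:mgf}
Fix $\bb$, $\mu>0$ and $t\geq-(\log2)/\bmax$. Over all self-bounding $Z=f(X_1,\ldots,X_n)$ with ranges $\bb$ and mean $\mu$,
\begin{equation}\label{eq:mgf}
\max_Z\,\log\E e^{tZ}=\max_{|\tau|\leq\mu}\left\{\Lambda_\tau(t)+t(\mu-|\tau|)\right\}=\min_{\lambda\geq t}\left\{\lambda\mu+\sum_i\psi_{b_i}(t,\lambda)\right\}.
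\end{equation}
Over monotone self-bounding functions, \eqref{eq:mgf} holds for every real $t$.
\end{theorem}

Thus the worst case is a shifted sum, $S_\tau+\mu-|\tau|$. Positive values of $t$ control the upper tail and negative values the lower tail. We do not know whether \eqref{eq:mgf} holds for non-monotone functions when $t<-(\log2)/\bmax$. The remaining results concern the upper tail, where no such restriction arises.

\begin{theorem}\label{thm:when}
Fix $\bb$, $\mu>0$ and $s=\mu+x$ with $0<x<B$. Let $t_x>0$ minimize $\sum_i\ell(b_it)-tx$, and let
\[
m^*=\sum_i\left(\frac1{t_x}-\frac1{\xi(b_i,t_x)}\right),\qquad m=\min\{\mu,m^*\}.
\]
Over all self-bounding $Z$ with ranges $\bb$ and mean $\mu$,
\begin{equation}\label{eq:when}
\max_Z\,\inf_{t\geq0}\left\{\log\E e^{tZ}-ts\right\}=\inf_{0\leq t\leq\lambda}g(t,\lambda)=\varphi^*_{\bb,m}(m+x).
\end{equation}
If $\mu<m^*$, this value is strictly smaller than Rio's exponent $\inf_{t\geq0}g(t,t)$. If $m^*<\mu\leq B$, it equals Rio's exponent and is strictly larger than $\varphi^*_{\bb,\mu}(s)$. Moreover, $m^*\geq(B-x)/2$.
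\end{theorem}

In particular, every self-bounding $Z$ satisfies
\[
\Prob(Z\geq s)\leq\exp\left(\varphi^*_{\bb,\mu}(s)\right)\qquad\text{whenever }\mu<s\leq B-\mu.
\]

The larger classes require one change each to $g$. For $0<t\leq\lambda$, let
\begin{align*}
g_a(t,\lambda)&=t(\lambda/t)^a\mu+\sum_i\psi_{b_i}(t,\lambda)-ts,\\
\gsub(t,\lambda)&=\lambda\mu+\sum_i\max\left\{\psi_{b_i}(t,\lambda),\ \ell\big(b_i(2t-\lambda)_+\big)\right\}-ts.
\end{align*}
Note that $g_1=g$, and that $\gsub=g$ for $\lambda=t$ and for $\lambda\geq2t$.

\begin{theorem}\label{thm:classes}
Fix $\bb$ and $0<\mu<s<\mu+B$. Consider either the $a$-self-bounding functions, with $G=g_a$, or the subadditive functions, with $G=\gsub$. Then $G$ is convex. Let $\gamma=\inf_{0<t\leq\lambda}G(t,\lambda)$.
\begin{enumerate}
\item[(i)] Every $Z$ in the class with ranges $\bb$ and $\E Z\leq\mu$ satisfies $\Prob(Z\geq s)\leq e^\gamma$.
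\item[(ii)] Let $\pi_N$ be the supremum of $\Prob(Z\geq Ns)$ over all $Z$ in the class that have $Nn$ arguments, ranges $\bb$ repeated $N$ times, and $\E Z\leq N\mu$. Then $N^{-1}\log\pi_N\to\gamma$.
\end{enumerate}
\end{theorem}

Part (ii) concerns actual tail probabilities, so the exponent cannot be improved by any method. With $a=1$, it shows that the bound for sums is false for self-bounding functions when $\mu>m^*$, once the ranges are repeated often enough.

\section{Examples}

Any point with $0<t\leq\lambda$ gives a valid bound, so the following comparisons need no numerical optimization.

First, suppose that $990$ ranges equal $1$ and ten equal $4$. Let $Z$ be self-bounding with $\mu=100$, and let $s=150$. Equation~\eqref{eq:blm} gives about $0.067$. Equation~\eqref{eq:mcd} and Rio's refinement both give about $0.013$. Since $g(0.4,0.471)<-9.8$, Theorem~\ref{thm:when} gives $\Prob(Z\geq150)<5.6\times10^{-5}$.

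Second, choose any cutoff $c>0$ and set $\lambda=\xi(c,t)$ in Theorem~\ref{thm:mgf}. For $t>0$, this gives
\begin{equation}\label{eq:hybrid}
\log\E e^{tZ}\leq\mu\,\frac{e^{ct}-1}{c}+\sum_{i:\,b_i>c}\ell(b_it).
\end{equation}
The small ranges contribute a Poisson term, and only the large ones contribute a bounded differences term. Take $b_i=i^{-1/2}$ and $s=3\mu$. Equation~\eqref{eq:blm} gives about $e^{-1.3\mu}$, while \eqref{eq:mcd} and Rio's bound tend to $1$ as $n\to\infty$. Now use \eqref{eq:hybrid} with $c=4/\mu$ and $t=1/c$. Since $\ell(y)\leq y$ and $\sum_{b_i>c}b_i\leq2/c$, we obtain
\[
\Prob(Z\geq3\mu)\leq e^{-0.19\mu^2}\qquad\text{for every }n.
\]
For subadditive $Z$, the same $t$ with $\lambda=2t$ gives $e^{-\mu^2/8}$. In this example, the ratio of the new exponent to the best earlier one is unbounded.

\appendix
\section*{Proofs}

We use the following form of the minimax theorem of \citet{sion}. If a continuous function is convex in one variable on a convex set, and concave in the other on a compact convex set, then the infimum and the maximum can be exchanged.

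Let $P=P_1\otimes\cdots\otimes P_n$ be the law of $X=(X_1,\ldots,X_n)$. Given $f$ and $t$, let $Q$ have density proportional to $e^{tf}$ with respect to $P$. For $Y\sim Q$, let $R_i=R_i(Y_{<i},\cdot)$ be the conditional density of $Y_i$ given $Y_{<i}$, with respect to $P_i$. Since $f$ is bounded, $R_i$ is bounded and positive, and $\int R_i\,dP_i=1$. For a function $\chi$, write $\langle\chi(R_i)\rangle=\E\int\chi(R_i)\,dP_i$, where the expectation is over $Y_{<i}$. The chain rule for relative entropy gives
\begin{equation}\label{eq:chain}
\log\E e^{tZ}=t\,\E f(Y)-\mathrm{KL}(Q\|P)=t\,\E f(Y)-\sum_i\langle R_i\log R_i\rangle.
\end{equation}
Let $A_\theta$ denote a random subset of $\{1,\ldots,n\}$ that contains each index independently with probability $\theta$. Let $(y_A,y'_{A^c})$ denote the point that agrees with $y$ on $A$ and with $y'$ elsewhere.

\begin{lemma}\label{lem:hinge}
For real $t$ and $\lambda$, every bounded random variable $R\geq0$ with $\E R=1$ satisfies
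\[
b\,\E(tR-\lambda)_+-\E R\log R\leq\psi_b(t,\lambda).
\]
Equality holds for $R=e^{tU}/\E e^{tU}$, where $U\in\{0,b\}$ has as its mean a maximizer $\tau$ in the definition of $\psi_b(t,\lambda)$.
\end{lemma}

\begin{proof}
With $U=b\mathbf{1}\{tR>\lambda\}$, the left side is $t\E RU-\E R\log R-\lambda\E U$. By Jensen's inequality, $t\E RU-\E R\log R\leq\log\E e^{tU}$, so \eqref{eq:one} gives the bound. For the stated pair $(U,R)$, we have $b(tR-\lambda)_+\geq U(tR-\lambda)$, and both Jensen's inequality and \eqref{eq:one} are equalities.
\end{proof}

\begin{lemma}\label{lem:sample}
Fix points $y$ and $y'$, let $r\geq1$, and let $A=A_{1/r}$.
\begin{enumerate}
\item[(i)] If $f$ is $a$-self-bounding, then $f(y)\leq r^a\,\E f(y_A,y'_{A^c})$.
\item[(ii)] If $f$ is subadditive and $r$ is an integer, then $f(y)\leq r\,\E f(y_A,y'_{A^c})$.
\item[(iii)] If $f$ is monotone self-bounding, then $f(y)\leq r\,\E f_A(y)$.
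\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $F(A)=f(y_A,y'_{A^c})$ and $h(\theta)=\E F(A_\theta)$. Differentiating this polynomial gives
\[
\theta h'(\theta)=\E\sum_{i\in A_\theta}\big(F(A_\theta)-F(A_\theta\setminus\{i\})\big).
\]
For $i\in A$, the difference $F(A)-F(A\setminus\{i\})$ is at most $f-f^{(i)}$ evaluated at $(y_A,y'_{A^c})$. Hence $\theta h'\leq ah$, so $\theta^{-a}h(\theta)$ is nonincreasing. This proves (i). The same argument with $F(A)=f_A(y)$ proves (iii).

For (ii), assign each index independently and uniformly to one of $r$ sets $A^1,\ldots,A^r$. Each set has the law of $A$, and $f(y)\leq\sum_jf_{A^j}(y)$. Finally, $f_A(y)\leq f(y_A,y'_{A^c})$.
\end{proof}

The next lemma is the main step for the upper tail.

\begin{lemma}\label{lem:couple}
Suppose that changing the $i$th coordinate changes $f$ by at most $b_i$. Suppose also that, for some $r\geq1$ and $\kappa>0$, we have $f(y)\leq\kappa\,\E f(y_A,y'_{A^c})$ for all $y,y'$, where $A=A_{1/r}$. Then
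\[
\E f(Y)\leq\kappa\,\E Z+\sum_ib_i\langle(R_i-r)_+\rangle.
\]
\end{lemma}

\begin{proof}
Generate $(Y_i,I_i,Y_i')$ for $i=1,\ldots,n$ in turn. Given the earlier variables, let $\varepsilon_i=\int(R_i-r)_+\,dP_i$ and proceed as follows.
\begin{itemize}
\item Draw $Y_i$ with density $R_i$.
\item Set $I_i=1$ with probability $(1-r/R_i(Y_{<i},Y_i))_+$, and $I_i=0$ otherwise. Averaged over $Y_i$, this probability is $\varepsilon_i$.
\item Independently of $(Y_i,I_i)$, draw $Y_i'$ with density proportional to $(r-R_i)_+$. The normalizing constant is $r-1+\varepsilon_i$. If it is zero, draw $Y'_i$ from $P_i$.
\end{itemize}
Then $Y\sim Q$. Let $W_i=Y_i$ if $I_i=0$, and $W_i=Y_i'$ otherwise. Draw $A=A_{1/r}$ independently of all these variables, and set $V=(W_A,Y'_{A^c})$.

Condition on $(Y_j,I_j,Y'_j,\mathbf{1}\{j\in A\})$ for all $j<i$. If $i\in A$ and $I_i=0$, then $V_i=Y_i$. The complementary event has probability $(r-1+\varepsilon_i)/r$, and on it $V_i=Y_i'$. The conditional density of $V_i$ with respect to $P_i$ is therefore
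\[
\frac{\min\{R_i,r\}}{r}+\frac{(r-R_i)_+}{r}=1.
\]
Thus $V\sim P$. Since $A$ is independent of $(W,Y')$, the hypothesis gives $\E f(W)\leq\kappa\,\E f(V)=\kappa\,\E Z$. To finish, note that $f(Y)\leq f(W)+\sum_ib_iI_i$ and $\E I_i=\langle(R_i-r)_+\rangle$.
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:mgf}]
Equation~\eqref{eq:mgf} holds over self-bounding functions for $t\geq-(\log2)/\bmax$, and over monotone self-bounding functions for all real $t$.
\end{theorem*}

\begin{proof}
The middle expression in \eqref{eq:mgf} is a concave maximization problem, and its constraint $|\tau|\leq\mu$ holds strictly at $\tau=0$. Lagrangian duality, with multiplier $\lambda-t\geq0$, gives the second equality. For $|\tau|\leq\mu$, the variable $S_\tau+\mu-|\tau|$ is monotone self-bounding with mean $\mu$, so the left side is at least the middle one. It remains to prove that
\begin{equation}\label{eq:goal}
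\log\E e^{tZ}\leq\lambda\mu+\sum_i\psi_{b_i}(t,\lambda)\qquad\text{for }\lambda\geq t.
\end{equation}
This is trivial if $t\leq0\leq\lambda$. We consider three further cases.

\medskip\noindent\emph{Case 1: $t>0$.}
Apply Lemmas~\ref{lem:sample}(i) and~\ref{lem:couple} with $r=\kappa=\lambda/t$. They give
\begin{equation}\label{eq:transport}
t\,\E f(Y)\leq\lambda\mu+\sum_ib_i\langle(tR_i-\lambda)_+\rangle.
\end{equation}
Substitute this into \eqref{eq:chain} and apply Lemma~\ref{lem:hinge} conditionally on $Y_{<i}$. The result is \eqref{eq:goal}.

\medskip\noindent\emph{Case 2: $t\leq\lambda<0$ and $f$ is monotone self-bounding.}
Let $r=t/\lambda\geq1$. Draw $X\sim P$ and $A=A_{1/r}$ independently, and build $Y$ one coordinate at a time. If $i\in A$, accept $Y_i=X_i$ with probability $\min\{1,rR_i(Y_{<i},X_i)\}$. If $i\notin A$, or if $X_i$ is not accepted, draw $Y_i$ with density proportional to $(rR_i-1)_+$. Given the variables with smaller indices, $Y_i$ has density
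\[
\frac{\min\{1,rR_i\}}{r}+\frac{(rR_i-1)_+}{r}=R_i,
\]
so $Y\sim Q$. Let $A'\subseteq A$ be the set of accepted indices. Then
\[
f(Y)\geq f_{A'}(X)\geq f_A(X)-\sum_{i\in A\setminus A'}b_i,
\qquad
\Prob(i\in A\setminus A')=\frac{\langle(1-rR_i)_+\rangle}{r}.
\]
Lemma~\ref{lem:sample}(iii) now gives $\mu\leq r\,\E f(Y)+\sum_ib_i\langle(1-rR_i)_+\rangle$. Multiplying by $|\lambda|$ gives \eqref{eq:transport}, and we conclude as in Case 1.

\medskip\noindent\emph{Case 3: $t=-\sigma$, where $0<\sigma\bmax\leq\log2$, and $f$ is self-bounding.}
The coupling of Case 2 needs a monotone family, so we interpolate instead. Write $\lambda=-\theta\sigma$, $z=\sigma\bmax$ and $\theta_0=(1-e^{-z})/z$. At $\theta=\theta_0$, we have $\lambda=\xi(\bmax,t)$, so every $\psi_{b_i}$ vanishes. Hence \eqref{eq:goal} for $\theta_0$ implies \eqref{eq:goal} for all smaller $\theta$, and we may assume that $\theta_0\leq\theta\leq1$. Since $\theta_0(1+e^z)=2(\sinh z)/z\geq2\geq e^z$, we then have
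\begin{equation}\label{eq:theta}
\theta\geq(1-\theta)e^z.
\end{equation}

Let $\E_A$ denote integration of the coordinates in $A$ under $P$. Define
\[
F_A=-\sigma^{-1}\log\E_Ae^{-\sigma f},\qquad h(u)=\E F_{A_u}(X),
\]
with $A_u$ independent of $X$. Then $h(0)=\mu$ and $h(1)=-\sigma^{-1}\log\E e^{-\sigma Z}$. Our goal is
\begin{equation}\label{eq:goal3}
\theta h(0)-h(1)\leq\sigma^{-1}\sum_i\psi_{b_i}(t,\lambda).
\end{equation}
For $i\notin A$, define the following quantities, which depend on $(A,i)$:
\[
d=F_A+\sigma^{-1}\log\E_Ae^{-\sigma f^{(i)}}\in[0,b_i],\quad
\eta=e^{-\sigma d},\quad M=\E_i\eta,\quad
\beta=\frac{e^{\sigma d}-1}{\xi(b_i,\sigma)}.
\]
The difference $F_A-d$ does not depend on the $i$th coordinate, so $F_{A\cup\{i\}}=F_A-d-\sigma^{-1}\log M$. Differentiating $h$ gives
\begin{equation}\label{eq:hprime}
-h'(u)=\sum_i\E\left[d+\sigma^{-1}\log M\right],
\end{equation}
where the $i$th term is evaluated at the pair $(A_u\setminus\{i\},i)$.

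We next bound $h$ from below. Fix $A$ and the coordinates outside $A$. Let $Q^A$ be the law of the coordinates in $A$ with density $e^{-\sigma(f-F_A)}$, and let $Q^A_i$ be its $i$th marginal. Write $D_i=f-f^{(i)}$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Together with $f\geq\sum_iD_i$, this gives
\[
F_A=\E_{Q^A}f+\sigma^{-1}\mathrm{KL}(Q^A\|P_A)\geq\sum_{i=1}^n\E_{Q^A}D_i+\sigma^{-1}\sum_{i\in A}\mathrm{KL}(Q^A_i\|P_i).
\]
If $i\notin A$, then $e^{\sigma d}=\E_{Q^A}e^{\sigma D_i}\leq1+\xi(b_i,\sigma)\E_{Q^A}D_i$, so $\E_{Q^A}D_i\geq\beta$. If $i\in A$, use the quantities for the pair $(A\setminus\{i\},i)$. The marginal $Q^A_i$ has density $\eta/M$, and the conditional law of the other coordinates in $A$ is $Q^{A\setminus\{i\}}$. Hence
\[
\E_{Q^A}D_i\geq\E_i\left[\frac\eta M\beta\right],\qquad
\sigma^{-1}\mathrm{KL}(Q^A_i\|P_i)=-\E_i\left[\frac\eta Md\right]-\sigma^{-1}\log M.
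\]
The event $\{i\in A_u\}$ is independent of $A_u\setminus\{i\}$. Averaging, with the same convention as in \eqref{eq:hprime}, yields
\begin{equation}\label{eq:hlower}
h(u)\geq\sum_i\E\left[(1-u)\beta+u\frac\eta M(\beta-d)-u\sigma^{-1}\log M\right].
\end{equation}

For $v\in[0,1]$, let $w=\theta+(1-\theta)v$ and $u=v/w$. Then $w\,du/dv=1-(1-\theta)u$. By \eqref{eq:hprime} and \eqref{eq:hlower},
\begin{equation}\label{eq:deriv}
-\frac{d}{dv}\big[w\,h(u)\big]\leq\sum_i\E\left[\sigma^{-1}\log M+\E_i\chi(\eta)\right],
\end{equation}
where
\[
\chi(\eta)=\theta d+(1-\theta)\left(1-u+\frac{u\eta}{M}\right)(d-\beta).
\]
Hold $M$ fixed, and regard $d=-\sigma^{-1}\log\eta$ and $\beta=(\eta^{-1}-1)/\xi(b_i,\sigma)$ as functions of $\eta\in[e^{-z_i},1]$, where $z_i=\sigma b_i\leq z$. Then
\[
\sigma\eta^2\chi''(\eta)=\theta+(1-\theta)\left[(1-u)\left(1-\frac{2\sigma}{\xi(b_i,\sigma)\eta}\right)-\frac{u\eta}{M}\right].
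\]
We have $\eta/M\leq e^{z_i}$. Because $z_i\leq\sinh z_i$, we also have
\[
\frac{2\sigma}{\xi(b_i,\sigma)\eta}\leq\frac{2z_ie^{z_i}}{e^{z_i}-1}\leq1+e^{z_i}.
\]
The square bracket is therefore at least $-e^z$, and $\chi$ is convex by \eqref{eq:theta}.

It follows that $\E_i\chi(\eta)$ can only increase if $\eta$ is replaced by a variable on $\{e^{-z_i},1\}$ with the same mean $M$. At these two points, $d=\beta\in\{0,b_i\}$. Thus $\E_i\chi(\eta)\leq\theta\tau$, where $\tau\in[0,b_i]$ solves $M=1+\xi(b_i,t)\tau$. The $i$th term of \eqref{eq:deriv} is therefore at most $\sigma^{-1}\psi_{b_i}(t,\lambda)$. Integrating over $v\in[0,1]$ gives \eqref{eq:goal3}.
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:when}]
Equation~\eqref{eq:when} holds with $m=\min\{\mu,m^*\}$, and $m^*\geq(B-x)/2$. Its value is strictly below Rio's exponent if $\mu<m^*$. It equals Rio's exponent and is strictly above $\varphi^*_{\bb,\mu}(s)$ if $m^*<\mu\leq B$.
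\end{theorem*}

\begin{proof}
Let $L(\tau,t)=\Lambda_\tau(t)-t|\tau|-tx$ and $\Gamma(\tau)=\inf_{t\geq0}L(\tau,t)$. By Theorem~\ref{thm:mgf} and the minimax theorem,
\[
\sup_Z\inf_{t\geq0}\{\log\E e^{tZ}-ts\}\leq\inf_{0\leq t\leq\lambda}g=\inf_{t\geq0}\max_{|\tau|\leq\mu}L=\max_{|\tau|\leq\mu}\Gamma(\tau).
\]
The last value is attained by $Z=S_\tau+\mu-|\tau|$, so the first inequality is an equality. The function $\Gamma$ is concave and upper semicontinuous. Hence
\[
\Phi(m')=\max_{|\tau|=m'}\Gamma(\tau)=\varphi^*_{\bb,m'}(m'+x)
\]
is concave in $m'\in[0,B]$.

The minimizer $t_x>0$ exists because $\ell(y)\leq y^2/8$ and $\ell(y)/y\to1$ as $y\to\infty$. For all $\tau$ and $t\geq0$, we have $L(\tau,t)\leq\sum_i\ell(b_it)-tx=g(t,t)$. At $t=t_x$, strict concavity shows that equality holds only at
\[
\tau_i^*=1/t_x-1/\xi(b_i,t_x)\in(0,b_i).
\]
The convex function $L(\tau^*,\cdot)$ touches the smooth function $t\mapsto g(t,t)$ from below at $t_x$, so its derivative vanishes there. Therefore $\Gamma(\tau^*)=g(t_x,t_x)$, while $\Gamma(\tau)<g(t_x,t_x)$ for every other $\tau$. Thus $\Phi$ has its unique maximum at $m^*=|\tau^*|$, and this maximum is Rio's exponent. By concavity, $\Phi$ is nondecreasing on $[0,m^*]$. This proves \eqref{eq:when} and both strict inequalities.

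For the bound on $m^*$, let $y_i=b_it_x$ and
\[
p_i=\frac{\tau_i^*}{b_i}=\frac1{y_i}-\frac1{e^{y_i}-1},\qquad q_i=\frac{p_ie^{y_i}}{1-p_i+p_ie^{y_i}}.
\]
The vanishing derivative says that $\sum_ib_iq_i=m^*+x$. The inequality $p_i+q_i\geq1$ is equivalent to $p_i\geq1/(1+e^{y_i/2})$, and hence to $y_i\leq2\sinh(y_i/2)$, which is true. Therefore $2m^*+x=\sum_ib_i(p_i+q_i)\geq B$.
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:classes}]
For $a$-self-bounding functions with $G=g_a$, and for subadditive functions with $G=\gsub$, the function $G$ is convex, $\Prob(Z\geq s)\leq e^\gamma$, and $N^{-1}\log\pi_N\to\gamma$.
\end{theorem*}

\begin{proof}
The function $t(\lambda/t)^a$ is the perspective of a convex function. The function $\ell$ is convex and nondecreasing on $[0,\infty)$. Hence both choices of $G$ are convex.

\medskip\noindent\emph{Upper bounds.}
By Markov's inequality, it suffices to show that $\log\E e^{tZ}-ts\leq G(t,\lambda)$. For $a$-self-bounding functions, repeat Case 1 above with $r=\lambda/t$ and $\kappa=r^a$.

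For subadditive functions, let $k=\lfloor\lambda/t\rfloor$, $u=(k+1)t-\lambda>0$ and $v=\lambda-kt\geq0$. Then $u+v=t$ and $ku+(k+1)v=\lambda$. Apply Lemmas~\ref{lem:sample}(ii) and~\ref{lem:couple} with $r=k$ and with $r=k+1$. Adding the results with weights $u$ and $v$ gives
\[
t\,\E f(Y)\leq\lambda\mu+\sum_ib_i\langle c(R_i)\rangle,
\]
where
\[
c(R)=u(R-k)_++v(R-k-1)_+=\max\left\{u(R-k)_+,\ (tR-\lambda)_+\right\}.
\]
By \eqref{eq:chain}, we need to bound $\E[b\,c(R)-R\log R]$ for bounded $R\geq0$ with mean one. Every such law is a mixture of mean-one laws on at most two points, so we may assume that $R$ takes at most two values. Its smallest value is at most $1$, where both terms of the maximum vanish. Thus $c(R)$ coincides with a single one of the two terms, and Lemma~\ref{lem:hinge} gives
\[
\E[b\,c(R)-R\log R]\leq\max\{\psi_b(t,\lambda),\ \psi_b(u,ku)\}.
\]
If $k=1$, then $\psi_b(u,ku)=\ell(b(2t-\lambda))$, as required.

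If $k\geq2$, we claim that $\psi_b(u,ku)\leq\psi_b(t,\lambda)$. We may assume that $\psi_b(u,ku)>0$. Then $\xi(b,u)>ku$, so $y=bu$ satisfies $(e^y-1)/y>2$, and hence $y>1$. The maximizer for $\psi_b(u,ku)$ is $1/(ku)-1/\xi(b,u)\in(0,b)$. The corresponding extremal variable $R$ in Lemma~\ref{lem:hinge} has smaller value at most $1$ and larger value
\[
\frac{ky}{1-e^{-y}}>\frac{3k}{2}\geq k+1.
\]
At both values, $u(R-k)_+\leq(tR-\lambda)_+$. The claim follows from Lemma~\ref{lem:hinge}, and (i) is proved.

\medskip\noindent\emph{Reduction for the lower bounds.}
Repeating the ranges $N$ times and scaling $(\mu,s)$ by $N$ multiplies $G$ by $N$. Thus $\pi_N\leq e^{N\gamma}$.

Write $\gamma=\gamma(\mu,s)$. As an infimum of affine functions, it is concave in $(\mu,s)$. Letting $t=\lambda\to0$ shows that $\gamma\leq0$. Also, $G\geq g$, and Theorem~\ref{thm:mgf} gives $g\geq\log\Prob(S_\tau+\mu-|\tau|\geq s)$ for $\tau=\epsilon\bb$. This is at least $n\log\epsilon$ when $\epsilon$ is small. So $\gamma$ is finite, and hence continuous, on the open set $0<\mu<s<\mu+B$. It therefore suffices to show that
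\[
\liminf_N N^{-1}\log\pi_N\geq\gamma(\mu',s')
\]
for all $(\mu',s')$ in this set with $\mu'<\mu$ and $s'>s$.

\medskip\noindent\emph{Lower bound for $a$-self-bounding functions.}
With $(\mu',s')$ in place of $(\mu,s)$,
\[
g_a(t,\lambda)=\max_{\tau\in\prod_i[0,b_i]}\left\{t(\lambda/t)^a\mu'-\lambda|\tau|+\Lambda_\tau(t)-ts'\right\}.
\]
By the minimax theorem, there is a $\tau$ such that
\[
\gamma(\mu',s')=\inf_{t>0}\{\Lambda_\tau(t)-ty\},\qquad y=\sup_{r\geq1}\{s'+r|\tau|-r^a\mu'\}.
\]
Here $y$ is finite because $\gamma(\mu',s')$ is finite. For $w\geq0$, define
\[
\phi(w)=\min_{r\geq1}\left\{r^a\mu'+(w-r|\tau|)_+\right\}.
\]
This function is convex, nondecreasing and $1$-Lipschitz, and $\phi(y)\geq s'$. Replacing $r$ by $\rho r$ shows that $\phi(\rho w)\leq\rho^a\phi(w)$ for $\rho\geq1$. Hence the right derivative satisfies $w\phi'(w)\leq a\phi(w)$.

Let $S_N$ be a sum of $N$ independent copies of $S_\tau$, and let $Z=N\phi(S_N/N)$. Setting one of the $Nn$ summands to zero lowers $Z$ by at most $\phi'(S_N/N)\leq1$ times that summand. These decreases total at most $S_N\phi'(S_N/N)\leq aZ$, so $Z$ is $a$-self-bounding with the required ranges. Taking $r=1$ gives $\E Z\leq N\mu'+O(\sqrt N)$, which is at most $N\mu$ for large $N$. Finally, $Z\geq Ns$ whenever $S_N\geq Ny$. By Cram\'er's theorem \citep[Section 2.2]{dz},
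\[
N^{-1}\log\Prob(S_N\geq Ny)\to\inf_{t>0}\{\Lambda_\tau(t)-ty\}=\gamma(\mu',s').
\]

\medskip\noindent\emph{Lower bound for subadditive functions.}
Consider $n$-tuples of finitely supported laws of variables $R_1,\ldots,R_n\geq0$, each with mean one. These tuples form a convex set, on which
\[
H=\sum_i\E R_i\log R_i\geq0\qquad\text{and}\qquad C_k=k\mu'+\sum_ib_i\E(R_i-k)_+
\]
are affine. Let $J$ be the infimum of $H$ subject to $C_k\geq s'$ for all integers $k\geq1$. Only the finitely many constraints with $k\mu'<s'$ matter. They all hold strictly if each $R_i$ equals a large number $K$ with probability $1/K$ and is otherwise zero, because $C_k\to k\mu'+B>s'$ as $K\to\infty$. Lagrangian duality therefore gives multipliers $t_k\geq0$, finitely many of them nonzero, such that
\[
-J=\sup\left\{\sum_kt_k(C_k-s')-H\right\},
\]
where the supremum is over all tuples.

If every $t_k$ is zero, then $-J=0\geq\gamma(\mu',s')$. Otherwise, let $t=\sum_kt_k$ and $\lambda=\sum_kkt_k\geq t$. Since $2t-\lambda\leq t_1$,
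\[
\sum_kt_k(R-k)_+\geq\max\left\{(tR-\lambda)_+,\ (2t-\lambda)_+(R-1)_+\right\}.
\]
Apply the equality case of Lemma~\ref{lem:hinge} to each coordinate separately. This shows that $-J$ is at least $\gsub(t,\lambda)$ evaluated at $(\mu',s')$. In both cases, $-J\geq\gamma(\mu',s')$.

Now fix any feasible tuple, and let $p_i(\rho)=\Prob(R_i=\rho)$. Let $X_{ij}$, for $j=1,\ldots,N$, be independent copies of $R_i$, independent across $i$. For a set $A$ of pairs $(i,j)$, let $n_{i\rho}(A)$ count the indices $j$ with $(i,j)\in A$ and $X_{ij}=\rho$. Define
\[
f_A=\min_{k\in\{1,2,\ldots\}}\left\{kN\mu'+\sum_{i,\rho}b_i\big(n_{i\rho}(A)-kNp_i(\rho)\big)_+\right\}.
\]
Adding a pair $(i,j)$ to $A$ raises $f_A$ by an amount in $[0,b_i]$. If $k$ and $k'$ are optimal for disjoint sets $A$ and $A'$, then using $k+k'$ shows that $f_{A\cup A'}\leq f_A+f_{A'}$. So the value $Z$ on the full index set is subadditive with the required ranges. Taking $k=1$ gives $\E Z\leq N\mu'+O(\sqrt N)\leq N\mu$ for large $N$.

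Suppose that every frequency $n_{i\rho}/N$ is within $\delta$ of $\rho\,p_i(\rho)$. Then $Z/N\geq\min_kC_k-O(\delta)\geq s$ for small $\delta$. For each $i$, the numbers $\rho\,p_i(\rho)$ form a law whose relative entropy with respect to $p_i$ is $\E R_i\log R_i$. By Sanov's theorem for finite alphabets \citep[Section 2.1]{dz}, the event has probability at least $\exp(-NH-o(N))$. Letting $H$ decrease to $J$ gives $\liminf_NN^{-1}\log\pi_N\geq-J\geq\gamma(\mu',s')$.
\end{proof}

\end{document}
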